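\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Detection Rates for Multivariate Niche Overlap with Many Independent Traits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niche overlap is often assessed trait by trait, and one would like to gain power by pooling many traits. We determine how much can be gained for the nonparametric overlap vector of Beck and Harrar. Suppose that $n$ individuals from each of two species are observed on $d$ independent, absolutely continuous traits whose ROC curves have slope at most $M\in[2,\infty]$. Consider tests that keep their level over the whole null hypothesis that every overlap index equals $1/2$. The smallest root mean square deviation that such a test can detect is of exact order
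\[
\frac{1}{\sqrt n\,d^{1/4}}+\min\Bigl\{\frac{M}{nL},\ \frac{1}{\sqrt n\,L^{3/2}}\Bigr\},
\qquad L=\min\{n,\lceil\log(ed)\rceil\}.
\]
For Mann--Whitney effects the second term is absent. Without a uniform slope bound, pooling therefore gains at most a factor of order $(\log d)^{3/2}$, in place of $d^{1/4}$. With a fixed slope bound, the usual gain lasts until $d$ is of order $n^2\log^4n$. For a fixed number of species and equal sample sizes, the multi-sample hypothesis has the same rate when $M$ is fixed or infinite.
\end{abstract}

\section{Introduction}

The niche of a species is described by many environmental and functional traits at once \citep{hutch}. Two species may differ only slightly in each trait, so that the difference becomes visible only when the evidence from all traits is combined. It is therefore important to know how the power of an overlap test can grow with the number of traits.

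A rank-based overlap index was introduced by \citet{park}. It was extended to several species by \citet{lang} and combined with the Mann--Whitney effect by \citet{blb}. \citet{bh} collect the indices of $d$ traits in a vector and prove asymptotic normality and bootstrap validity for fixed $d$, under a condition on the slopes of the receiver operating characteristic (ROC) curves. They derive Wald-type and ANOVA-type tests of the hypothesis that all indices equal $1/2$, and they name high-dimensional data as a direction for future work. For Mann--Whitney effects such an extension exists \citep{kh}. One might expect that here, too, a quadratic statistic detects root mean square deviations of order $n^{-1/2}d^{-1/4}$, as in classical signal detection \citep{is}.

This paper shows that no test can do so in general, and it identifies the best possible rate for independent traits. In the two-sample problem our upper and lower bounds agree up to constants for every sample size $n$, every dimension $d$ and every slope bound $M\in[2,\infty]$. The lower bound is not caused by a few exceptional directions. It applies to every prescribed vector of deviations in a cube, including the vector in which all traits deviate equally and in the same direction. It concerns tests whose level holds uniformly over the null hypothesis, so it does not conflict with the fixed-dimensional limit theorems. We are not aware of an earlier minimax result for this index in growing dimension.

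The closest work concerns Gaussian means. In our normalization, \citet{bcg} prove a lower bound of order $n^{-1/2}(\log d)^{-3/2}$ and an upper bound of order $n^{-1/2}$ for testing membership in an orthant. They also show that bounded curvature makes a convex hypothesis easier to test. \citet{kmwb} obtain rates for tolerant testing up to logarithmic factors. We borrow the general methods of moment matching and of unbiased estimation of approximating polynomials from \citet{lns} and \citet{cl}; see also \citet{wy}. One of our lower bounds uses the priors of \citet{jn}, as \citet{bcg} do. The overlap hypothesis, however, is not convex, and its shape depends on the unknown ROC curves. The main new ingredients are an oscillating family of niches and a scale-invariant statistic that decides whether the minimum of an unknown profile is zero. Together they give the exact logarithmic factors.

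Section \ref{sec:methods} presents the model and the results, Section \ref{sec:examples} illustrates the different regimes, and Section \ref{sec:disc} discusses their scope. All proofs are given in Appendix \ref{sec:proofs}.

\subsection{Motivating Example}\label{sec:mot}

Consider one trait with values in $[-1/2,1/2]$. Let the second species have density $g=1$ on $[-1/4,1/4]$ and median $t$. Let the first species have the slightly rippled density
\[
f(x)=g(x)-\tfrac12\cos(\pi x/h)\,\mathbf 1\{|x|\le w\},
\]
where $|t|\le w\le1/4$ and $w$ is an even multiple of $h$. The calculation in Appendix \ref{A:lower} gives the overlap index
\[
\frac12+\frac{4h^2}{\pi^2}\sin^2\Bigl(\frac{\pi t}{2h}\Bigr).
\]
The null hypothesis holds if the median lies in a trough of $f$, and it fails if the median lies on a crest. A sample locates the median only to within $n^{-1/2}$, so it cannot decide between these cases when $h$ is much smaller. Further traits help very little, because each has its own unknown median. We will see that, for $2\le d\le e^n$, they leave the question undecided when $h$ is a small multiple of $(n\log d)^{-1/2}$.

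\section{Statistical Methods}\label{sec:methods}

We first treat two species and then pass to the multi-sample setting. We write $a\asymp b$ if $a/b$ lies between two positive constants.

\subsection{Statistical Model}

Let $\mathbf X_1,\ldots,\mathbf X_n\sim\mathbf F$ and $\mathbf Y_1,\ldots,\mathbf Y_n\sim\mathbf G$ be independent random vectors in $\mathbb R^d$. The marginals $F^{(s)}$ and $G^{(s)}$ have densities $f^{(s)}$ and $g^{(s)}$. We omit the superscript when only one trait is considered.

The overlap index is $I(F,G)=P(Y_{\rm low}<X<Y_{\rm up})$. The three variables are independent, $X\sim F$, and $Y_{\rm low}$ and $Y_{\rm up}$ follow $G$ conditioned to lie below and above a median $m$ of $G$. Put $q=2G-1$. The interval $(Y_{\rm low},Y_{\rm up})$ covers a point $x$ with probability $1-|q(x)|$, so that
\begin{equation}\label{eq:delta}
\Delta:=I(F,G)-\frac12=\frac12-\int|q|\,dF .
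\end{equation}
Let $\bm\Delta=(\Delta_1,\ldots,\Delta_d)^\top$ collect these deviations. Throughout, $\|\cdot\|$ denotes the root mean square of the entries of a vector. We test
\[
H_0:\bm\Delta=\mathbf 0\quad\text{versus}\quad H_1:\|\bm\Delta\|\ge\varepsilon
\]
in the model given by the following two assumptions.

\begin{assumption}\label{as:ind}
Within each species, the $d$ traits are independent.
\end{assumption}

\begin{assumption}\label{as:slope}
For a given $M\in[2,\infty]$ and all $s$, we have $f^{(s)}\le Mg^{(s)}$ almost everywhere. The value $M=\infty$ means that there is no restriction.
\end{assumption}

Assumption \ref{as:ind} is needed only for the upper bounds, since a lower bound remains valid in every larger model. Assumption \ref{as:slope} says that each ROC curve $F^{(s)}\circ(G^{(s)})^{-1}$ has slope at most $M$. \citet{bh} require these slopes to be bounded on compact subintervals of $(0,1)$, without fixing the bound. Our lower bounds for $M=\infty$ need only distributions with bounded slopes, so their condition leads to the same rate as $M=\infty$.

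Fix $\alpha\in(0,1/4)$. The \emph{detection boundary} $\varepsilon^*(n,d,M)$ is the infimum of all $\varepsilon$ for which some test has size at most $\alpha$ on $H_0$ and power at least $1-\alpha$ everywhere on $H_1$. Tests may be randomized and may depend on $M$.

\subsection{Estimation}

If the median $m$ is replaced by a given cut point $x$, the deviation becomes
\begin{equation}\label{eq:cut}
D(x):=\frac12-E\bigl[\sgn(X-x)\sgn(X-Y)\bigr]=\Delta+2\int_m^xq\,dF,
\end{equation}
where $X\sim F$ and $Y\sim G$ are independent. The equality follows from $E[\sgn(X-Y)\mid X]=q(X)$. The oriented integral is nonnegative, and hence $\Delta=\min_xD(x)$. Each $D(x)$ can be estimated without bias. Taking the minimum creates a bias, which does not average out over the traits. Our first result reduces this bias at the cost of some variance.

\begin{proposition}\label{prop:est}
There is an absolute constant $C$ with the following property. For all integers $\ell\ge1$ and $n\ge16\ell$ there is an estimator $\widehat\Delta$, based on $n$ observations from each of $F$ and $G$, such that
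\[
|E\widehat\Delta-\Delta|\le\frac{CM}{n\ell}
\qquad\text{and}\qquad
\Var\widehat\Delta\le\frac Cn+e^{C\ell}\,\frac{M^2}{n^2}
\]
whenever $f\le Mg$ with $M<\infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{A:est}.
\end{proof}

For steep ROC curves this bound is too weak. We then use a statistic whose expectation only separates $\Delta=0$ from the other values.

\begin{proposition}\label{prop:det}
There are absolute constants $A$, $C$, $\ell_0$ and $\vartheta<1$ with the following property. For all integers $\ell\ge\ell_0$ and $n\ge25\ell$ there is a randomized statistic $V$, based on $n$ observations from each of $F$ and $G$, such that $|V|\le e^{C\ell}$ and, for all absolutely continuous $F$ and $G$,
\[
|EV|\le\vartheta\ \text{ if }\Delta=0,
\qquad
|EV|\ge1\ \text{ if }|\Delta|\ge\frac{A}{\sqrt n\,\ell^{3/2}}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{A:det}.
\end{proof}

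An average over $d$ traits can absorb the factors $e^{C\ell}$ as long as $\ell$ is a small multiple of $\log d$. This is the source of the logarithms below.

\subsection{Detection Boundary}

Define
\begin{equation}\label{eq:rho}
L=\min\{n,\lceil\log(ed)\rceil\},\qquad
\rho=\min\Bigl\{\frac{M}{nL},\ \frac1{\sqrt n\,L^{3/2}}\Bigr\}.
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:ind} and \ref{as:slope}, for all $n,d\ge1$ and $M\in[2,\infty]$,
\[
\varepsilon^*(n,d,M)\asymp\frac1{\sqrt n\,d^{1/4}}+\rho ,
\]
with constants that depend only on $\alpha$.
\end{theorem}
\begin{proof}
See Appendix \ref{A:upper} for the upper bound and Appendix \ref{A:lower} for the lower bound.
\end{proof}

The term $\rho$ cannot be avoided even if the vector of deviations under the alternative is known in advance.

\begin{theorem}\label{thm:cube}
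Let $n,d\ge1$ and $M\in[2,\infty]$. Let $\mathcal P$ be the class of pairs $(\mathbf F,\mathbf G)$ with independent traits and
\[
\tfrac12g^{(s)}\le f^{(s)}\le\min\{M,2\sqrt n\}\,g^{(s)},\qquad s=1,\ldots,d.
\]
There is an absolute constant $c>0$ such that the following holds for every $\bm\delta\in[-c\rho,c\rho]^d$. If a test has size $a$ on the null hypothesis within $\mathcal P$, then its power is at most $a+1/(10d)$ at some pair in $\mathcal P$ with $\bm\Delta=\bm\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{A:lower}.
\end{proof}

\subsection{Multi-Sample Tests and Confidence Intervals}

Now consider $k\ge2$ species $\mathbf F_1,\ldots,\mathbf F_k$ with $n$ observations each, and the reference distribution $\mathbf H=k^{-1}\sum_i\mathbf F_i$. The multi-sample hypothesis of \citet{bh} states that all $kd$ deviations $I(H^{(s)},F_i^{(s)})-1/2$ vanish. In this setting we read Assumption \ref{as:slope} as $f_j^{(s)}\le Mf_i^{(s)}$ for all $i,j,s$. Let $\varepsilon_k^*(n,d,M)$ be the detection boundary for the root mean square of the $kd$ deviations.

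\begin{theorem}\label{thm:multi}
Under Assumptions \ref{as:ind} and \ref{as:slope}, for all $n,d\ge1$,
\[
\varepsilon_k^*(n,d,M)\asymp
\begin{cases}
n^{-1/2}d^{-1/4}+(nL)^{-1}, & 2\le M<\infty,\\[2pt]
n^{-1/2}L^{-3/2}, & M=\infty,
\end{cases}
\]
with constants that depend only on $\alpha$, $k$ and $M$. The second rate also holds for the union of the models with finite $M$.
\end{theorem}
\begin{proof}
See Appendix \ref{A:multi}.
\end{proof}

The lower bounds apply to every test, and so to every recalibration of the Wald-type, ANOVA-type and maximum-type statistics. They also restrict confidence intervals. Consider an interval for the average two-sample index $d^{-1}\sum_sI(F^{(s)},G^{(s)})$ with coverage at least $1-\alpha$ on $\mathcal P$. Apply Theorem \ref{thm:cube} with $\bm\delta=c\rho\mathbf 1_d$ to the test that rejects when the interval misses $1/2$. It follows that, for some pair in $\mathcal P$, the interval has length at least $c\rho$ with probability at least $1-2\alpha-1/(10d)$.

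\section{Examples}\label{sec:examples}

The following examples concern two species and independent traits.

\begin{example}
{\bf (Fixed Slope Bound)} Let $M<\infty$ be fixed and $n\to\infty$. The classical rate $n^{-1/2}d^{-1/4}$ is attainable if and only if $d=O(n^2\log^4n)$. From there until $d=e^n$, the boundary is of order $1/(n\log d)$. For $d\ge e^n$ it stays at order $n^{-2}$, however many traits are added.
\end{example}

\begin{example}
{\bf (Steep ROC Curves)} Large slopes arise, for instance, when one species is bimodal and part of the other species occupies the gap between the modes. Let $M=2n^a$ with fixed $0\le a<1/2$. The classical rate is then attainable if and only if $d=O(n^{2-4a}\log^4n)$. For $a>1/4$, it is lost while there are still far fewer traits than individuals.
\end{example}

\begin{example}\label{ex:mw}
{\bf (Comparison with Mann--Whitney Effects)} Let $M=\infty$. The effects $P(X^{(s)}<Y^{(s)})$ have unbiased estimators with variance at most $1/n$. The first test in Appendix \ref{A:upper} therefore detects root mean square deviations of these effects from $1/2$ of order $n^{-1/2}d^{-1/4}$. For $d=n$ this is $n^{-3/4}$, whereas the boundary for the overlap indices is of order $n^{-1/2}(\log n)^{-3/2}$.
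\end{example}

\section{Discussion}\label{sec:disc}

The overlap index and the Mann--Whitney effect behave alike in fixed dimension, but they differ when many traits are pooled. The overlap index splits each trait at an unknown median, and the resulting error can be removed only in part. Theorem \ref{thm:main} gives the exact order of what remains. It also shows that the size of the ROC slope, which does not affect the rate in fixed dimension, determines how many traits can be pooled at the classical rate.

Our tests are designed to prove that the lower bounds are sharp. They use sample splitting and large constants, and we do not propose them for data analysis. The upper bounds are proved only for independent traits. In the multi-sample problem we have not determined the exact rate when a finite $M$ grows with $n$. Finally, the least favorable distributions depend on $n$ and $d$. They can be excluded by uniform smoothness assumptions on the densities, or by narrowing the null hypothesis to equality of the marginals. A high-dimensional overlap test that improves on our rates has to restrict the model or the null hypothesis in some such way.

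\appendix
\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $T_j$ for the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$. The \emph{coefficient norm} of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative, and for $T_j$ it is at most $3^j$.

\subsection{Block medians}

For odd $b$, let $\mu_b(t)$ be the expected majority vote of $b$ independent random signs, each with mean $t\in[-1,1]$. Differentiating the binomial tail gives
\[
\mu_b'(t)=a_b(1-t^2)^{(b-1)/2},\qquad a_b=b\binom{b-1}{(b-1)/2}2^{1-b}\asymp\sqrt b.
\]
Thus $\mu_b$ is odd and strictly increasing, it is concave on $[0,1]$, and $\mu_b(1)=1$. Since $a_b/2\le\mu_b'(t)\le a_b$ for $|t|\le b^{-1/2}$,
\begin{equation}\label{eq:mu}
\mu_b(t)\asymp\min\{1,\sqrt b\,t\},\qquad 0\le t\le1 .
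\end{equation}
Moreover, for $y,t\in[0,1]$,
\begin{equation}\label{eq:sub}
\mu_b(y)-2\mu_b(t)\le\mu_b(y-t)\le2\mu_b(y)-\mu_b(t).
\end{equation}
The left inequality follows from subadditivity if $y\ge t$. If $y<t$, it follows from $\mu_b(y-t)\ge-\mu_b(t)$ and $\mu_b(y)\le\mu_b(t)$. Interchanging $y$ and $t$ gives the right inequality.

A \emph{block median} $\widetilde Y$ is the median of $b$ independent observations from $G$. If $\widetilde G$ is its distribution function, then
\[
\widetilde q(x):=2\widetilde G(x)-1=E\sgn(x-\widetilde Y)=\mu_b(q(x)).
\]
The variable $q(\widetilde Y)$ has density $\mu_b'(t)/2\le C\sqrt b\,e^{-bt^2/4}$ on $[-1,1]$. Hence, for $j=1,2,4$,
\begin{equation}\label{eq:mom}
E|q(\widetilde Y)|^j\le Cb^{-j/2},\qquad
\int_0^1t\,(1-\mu_b(t))\,dt=\tfrac12E\,q(\widetilde Y)^2\le\frac Cb .
\end{equation}

\subsection{Proof of Proposition \ref{prop:est}}\label{A:est}

We approximate the sign function by integrating a Jackson-type kernel. Let $j=2\ell-1$, and let $\sigma$ be the odd polynomial with $\sigma(1)=1$ whose derivative is proportional to $(T_j(p)/p)^4$. Its degree is $r=8\ell-7$.

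Since $j$ is odd, $|T_j(p)|=|\sin(j\arcsin p)|$. This is at most $\min\{1,jp\}$ on $[0,1]$ and at least $2jp/\pi$ on $[0,1/j]$. The normalizing integral is therefore at least $cj^3$, and $0\le\sigma'(p)\le C\ell(1+\ell p)^{-4}$ on $[0,1]$. Integrating over $[p,1]$, and distinguishing $p\le1/2$ from $p>1/2$, we get
\begin{equation}\label{eq:sigma}
0\le1-\sigma(p)\le\frac{C(1-p)}{(1+\ell p)^3},\qquad0\le p\le1 .
\end{equation}
Write $\sigma(p)=\sum_{i=1}^r\sigma_ip^i$. Its coefficient norm is at most $e^{C\ell}$.

Let $b$ be the largest odd integer not exceeding $n/(16\ell)$, and let $n'=\lceil n/2\rceil$. Form $r$ block medians $\widetilde Y_1,\ldots,\widetilde Y_r$ from disjoint blocks of $Y_{n'+1},\ldots,Y_n$, and define
\[
\widehat\sigma(x)=\sum_{i=1}^r\sigma_i\prod_{a=1}^i\sgn(x-\widetilde Y_a),\qquad
\widehat\Delta=\frac12-\frac1{n'}\sum_{i=1}^{n'}\widehat\sigma(X_i)\sgn(X_i-Y_i).
\]
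Then $E\widehat\sigma(x)=\sigma(\mu_b(q(x)))$. Since $f\le Mg$ and $|q|$ is uniform on $[0,1]$ under $G$,
\[
0\le E\widehat\Delta-\Delta=\int|q|\bigl(1-\sigma(\mu_b(|q|))\bigr)dF
\le M\int_0^1t\bigl(1-\sigma(\mu_b(t))\bigr)dt .
\]
By \eqref{eq:mu} and \eqref{eq:sigma}, the range $t\le b^{-1/2}$ contributes at most
\[
C\int_0^\infty t\,(1+c\ell\sqrt b\,t)^{-3}dt\le\frac{C}{b\ell^2}
\]
to the last integral. The remaining range contributes at most $C/(b\ell^3)$, by \eqref{eq:mom}. As $b\asymp n/\ell$, this proves the bound on the bias.

Let $Z=\max_a|q(\widetilde Y_a)|$. If $|q(x)|>Z$, all signs in $\widehat\sigma(x)$ agree, and so $\widehat\sigma(x)=\sgn q(x)$. The set $\{|q|\le Z\}$ has $F$-measure at most $MZ$, and $|\widehat\sigma|\le e^{C\ell}$ everywhere. Given the block medians, $\widehat\Delta$ therefore has variance at most $(1+e^{C\ell}MZ)/n'$ and absolute bias at most $e^{C\ell}MZ^2$. By \eqref{eq:mom}, $EZ\le e^{C\ell}n^{-1/2}$ and $EZ^4\le e^{C\ell}n^{-2}$. Consequently
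\[
E(\widehat\Delta-\Delta)^2\le\frac2n+e^{C\ell}\Bigl(\frac M{n^{3/2}}+\frac{M^2}{n^2}\Bigr).
\]
The variance bound follows from $2e^{C\ell}Mn^{-3/2}\le n^{-1}+e^{2C\ell}M^2n^{-2}$. \qed

\subsection{Proof of Proposition \ref{prop:det}}\label{A:det}

Let $\ell\ge2$, and let $b$ be the largest odd integer not exceeding $n/(25\ell)$. We construct a profile $p$ whose minimum has the sign of $\Delta$. A polynomial transformation turns a zero of $p$ into a bump of height one. We then detect the bump by a functional that does not depend on its unknown width.

\medskip
\noindent\emph{Step 1: The profile.} With $D$ as in \eqref{eq:cut}, define
\[
p=\tfrac12\mu_b(D/2)+\tfrac12\widetilde q^{\,2},\qquad U=\tfrac14(1+F+\widetilde G).
\]
The function $U$ maps $[-\infty,\infty]$ continuously and monotonically onto $[1/4,3/4]$. On an interval where $U$ is constant, so are $F$, $G$, $\widetilde q$ and $p$. We may thus regard $p$ and $\widetilde q$ as functions of $u=U(x)$. We extend $p$ to $[0,1]$ by putting $p=1$ outside $[1/4,3/4]$. Then $p$ is nonincreasing to the left of $u_*=U(m)$ and nondecreasing to the right. Its minimum is
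\[
p_*=\tfrac12\mu_b(\Delta/2).
\]

We compare $p$ with the function
\[
\Gamma(u)=\int_{u_*}^u\widetilde q(v)\,dv=\frac14\int_m^x\widetilde q\,dF+\frac1{16}\widetilde q(x)^2,
\qquad u=U(x).
\]
As a function of $u$, $\widetilde q$ is nondecreasing and $8$-Lipschitz, and it vanishes at $u_*$. Hence $\Gamma$ is convex on $[1/4,3/4]$, and
\begin{equation}\label{eq:gamma}
0\le\Gamma(u)\le4(u-u_*)^2 .
\end{equation}

Put $y=\int_m^xq\,dF$ and $p_0=\frac12\mu_b(y)+\frac12\widetilde q(x)^2$. We claim that $p_0\asymp\Gamma$. If $|q(x)|>b^{-1/2}$, both are of order one by \eqref{eq:mu}. Otherwise $y\le b^{-1/2}$, and $|\widetilde q|\asymp\sqrt b\,|q|$ between $m$ and $x$. Then $\mu_b(y)\asymp\sqrt b\,y\asymp\int_m^x\widetilde q\,dF$, which proves the claim.

Now suppose that $\Delta\le0$, and write $\gamma=-p_*\ge0$. Since $D/2=y-|\Delta|/2$, inequality \eqref{eq:sub} gives $p_0-2\gamma\le p\le2p_0-\gamma$. Thus there are absolute constants $0<c_1\le1\le C_1$ such that
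\begin{equation}\label{eq:sandwich}
c_1\Gamma-2\gamma\le p\le C_1\Gamma-\gamma\qquad\text{on }[1/4,3/4].
\end{equation}

\medskip
\noindent\emph{Step 2: The polynomial.} Let $\varphi$ be the Fej\'er kernel in algebraic form:
\[
\varphi(t)=\frac{1-T_\ell(1-2t)}{2\ell^2t}=\prod_{j=1}^{\ell-1}\Bigl(1-\frac t{\sin^2(j\pi/\ell)}\Bigr),
\qquad
\varphi(\sin^2\theta)=\Bigl(\frac{\sin\ell\theta}{\ell\sin\theta}\Bigr)^2 .
\]
Its coefficient norm is $\varphi(-1)\le6^\ell$, and $-\varphi'(0)=(\ell^2-1)/3$. All its zeros are at least $4/\ell^2$. The trigonometric and product forms yield
\begin{equation}\label{eq:phi}
\begin{aligned}
&0\le\varphi(t)\le\min\{1,(\ell^2t)^{-1}\} &&\text{for }0\le t\le1,\\
&\varphi(t)\ge1-\ell^2t/3 &&\text{for }0\le t\le\ell^{-2},\\
&\varphi(t)\ge1+\ell^2|t|/4 &&\text{for }t\le0 .
\end{aligned}
\end{equation}
The derivative of $\varphi(\sin^2\theta)$ with respect to $\theta$ is at most $4/(\ell\sin^2\theta)$ in absolute value. Hence the variation of $\varphi$ on $[t,1]$ is at most $4/(\ell\sqrt t)$. As $\varphi$ is monotone on $[0,4/\ell^2]$, we conclude that
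\begin{equation}\label{eq:tv}
\int_t^1|\varphi'|\le\min\Bigl\{3,\frac4{\ell\sqrt t}\Bigr\},\qquad0\le t\le1 .
\end{equation}

\medskip
\noindent\emph{Step 3: The functional.} Let $\kappa=\varphi\circ p$ on $[0,1]$, and let $\omega(a)=\sum_{j=1}^\ell j^2(1-a)^{j-1}$. Keeping only the terms with $j\le1/a$, and comparing with the infinite series, we obtain
\begin{equation}\label{eq:omega}
c\min\{\ell,1/a\}^3\le\omega(a)\le2/a^3,\qquad0<a\le1 .
\end{equation}
Define
\[
S=\iiint_{0<u<v<z<1}\omega(z-u)\,\bigl(\kappa(v)-\kappa(u)\bigr)^2\bigl(\kappa(v)-\kappa(z)\bigr)^2\,du\,dv\,dz .
\]

Suppose first that $\Delta\ge0$. Then $0\le\kappa\le1$. Let $\nu$ be the total variation measure of $\kappa$. The integrand of $S$ is at most $2(z-u)^{-3}\nu([u,v])\,\nu([v,z])$. For any $a<a'$,
\[
\int_{-\infty}^a\int_a^{a'}\int_{a'}^\infty\frac{dz\,dv\,du}{(z-u)^3}=\frac12,
\]
whatever the distance between $a$ and $a'$. For $a=a'$ the range of $v$ is a null set. Tonelli's theorem thus gives $S\le\nu([0,1])^2$. Since $p$ has two monotone branches with values in $[p_*,1]$, \eqref{eq:tv} implies
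\begin{equation}\label{eq:Sup}
S\le\min\Bigl\{36,\frac{64}{\ell^2p_*}\Bigr\}\qquad\text{if }\Delta\ge0 .
\end{equation}

Suppose next that $\Delta\le0$ and that either $\gamma=0$ or $\gamma\ge\ell^{-2}$. Put $\eta=\max\{\gamma,\ell^{-2}\}$, and consider the subintervals
\[
B_1=\{\Gamma\le\eta/(2C_1)\}\subset B_2=\{\Gamma\le4\eta/c_1\}
\]
of $[1/4,3/4]$. By \eqref{eq:gamma}, the length of $B_2$ satisfies $1/\ell\le|B_2|\le1/2$. By convexity of $\Gamma$, we have $|B_1|\ge c_1|B_2|/(8C_1)$.

We now apply \eqref{eq:sandwich} and \eqref{eq:phi}. On $[0,1]\setminus B_2$ we have $p\ge2\ell^{-2}$, so $\kappa\le1/2$. On $B_1$ we have $p\le\eta/2-\gamma$. This gives $\kappa\ge5/6$ if $\gamma=0$, and $\kappa\ge1+\ell^2\eta/8$ if $\gamma\ge\ell^{-2}$. In both cases
\[
\kappa(v)-\kappa(u)\ge\ell^2\eta/8\qquad\text{for }v\in B_1,\ u\notin B_2 .
\]
Restrict the integral $S$ to $v\in B_1$, and to $u$ and $z$ in the intervals of length $|B_2|/2$ adjacent to $B_2$ on the left and right. These intervals lie in $[0,1]$. The region has volume at least $c|B_2|^3$, and on it $\omega(z-u)\ge c|B_2|^{-3}$ by \eqref{eq:omega}. Therefore
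\begin{equation}\label{eq:Slow}
S\ge c_2\max\{1,\ell^2\gamma\}^4
\end{equation}
for an absolute constant $c_2\in(0,1]$.

If $\Delta=0$, then \eqref{eq:Sup} and \eqref{eq:Slow} give $c_2\le S\le36$. If $|\Delta|\ge An^{-1/2}\ell^{-3/2}$, then \eqref{eq:mu} and $b\asymp n/\ell$ give $\ell^2|p_*|\ge c\min\{\ell^2,A\}$. For large enough $A$ and $\ell_0$, it follows that $S\le c_2/2$ when $\Delta>0$ and that $S\ge72$ when $\Delta<0$. Hence
\[
V=\frac{36-\widehat S}{36-c_2/2},\qquad\vartheta=\frac{36-c_2}{36-c_2/2},
\]
have the required properties, provided that $\widehat S$ is unbiased for $S$ and $|\widehat S|\le e^{C\ell}$.

\medskip
\noindent\emph{Step 4: An unbiased estimator of $S$.} Every operation below uses fresh observations.

We generate a \emph{point} $u$ as follows. With probability $1/2$, draw $u$ uniformly from $[0,1]\setminus[1/4,3/4]$. Otherwise, let $x$ be an observation from $F$ or a block median, with equal probabilities, and let $u=U(x)$. Then $u$ is uniform on $[0,1]$. The value $U(x)$ is unknown, but the order of any two points is almost surely observable.

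Given a point $u$, we can generate a variable in $[-1,1]$ with mean $p(u)$. Outside $[1/4,3/4]$ we use the constant $1$. For $u=U(x)$, the variable $\frac14-\frac12\sgn(X-x)\sgn(X-Y)$ lies in $[-1,1]$ and has mean $D(x)/2$. Round it at random to a sign with the same mean. The majority of $b$ such signs has mean $\mu_b(D(x)/2)$. For two block medians, $\sgn(x-\widetilde Y)\sgn(x-\widetilde Y')$ has mean $\widetilde q(x)^2$. The average of the majority and this product has mean $p(u)$, and it uses at most $3b$ observations from each sample. Now generate $\ell-1$ such variables, and replace each power $t^j$ in $\varphi(t)$ by the product of the first $j$ of them. This gives an unbiased estimator of $\kappa(u)$ that is bounded by $6^\ell$.

Draw three points and order them as $u<v<z$, so that their joint density is $6$. Estimate the four difference factors in the integrand of $S$ by means of eight conditionally independent estimators of values of $\kappa$. Draw $\ell-1$ further points, and estimate $(1-(z-u))^{j-1}$ by the indicator that none of the first $j-1$ of them lies between $u$ and $z$. This yields an unbiased estimator of $\omega(z-u)$ that is bounded by $\ell^3$. Let $\widehat S$ be the product of the five estimated factors, divided by $6$. Then $E\widehat S=S$ and $|\widehat S|\le e^{C\ell}$. We have used at most $24(\ell-1)b+(\ell+2)b\le25\ell b\le n$ observations from each sample. \qed

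\subsection{Upper bound in Theorem \ref{thm:main}}\label{A:upper}

Constants in this subsection may depend on $\alpha$. We use $L\le\log(e^2d)$ repeatedly. It suffices to prove
\begin{align}
\varepsilon^*&\le C\Bigl(\frac1{\sqrt n\,d^{1/4}}+\frac M{nL}\Bigr) &&\text{for }M<\infty,\label{eq:up1}\\
\varepsilon^*&\le\frac C{\sqrt n\,L^{3/2}} &&\text{for all }M.\label{eq:up2}
\end{align}

\noindent\emph{Proof of \eqref{eq:up1}.} Since $\varepsilon^*\le1/2$, we may assume $n\ge32$. Apply Proposition \ref{prop:est} to two disjoint subsamples of size $\lfloor n/2\rfloor$. For each trait this gives independent, identically distributed estimators $\widehat\Delta_s$ and $\widehat\Delta_s'$. As in \citet{cq}, we use cross products and set
\[
W=\frac1d\sum_{s=1}^d\widehat\Delta_s\widehat\Delta_s' .
\]
Let $B$ and $v$ be the bounds on the bias and the variance, let $\varepsilon_0^2=B^2+v/\sqrt d$, and let $\bm\beta=(E\widehat\Delta_s)_{s\le d}$. By Assumption \ref{as:ind},
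\[
EW=\|\bm\beta\|^2,\qquad
\Var W\le\frac{v^2+2v\|\bm\beta\|^2}d\le\varepsilon_0^4+2\varepsilon_0^2\|\bm\beta\|^2 .
\]
Also $\|\bm\beta-\bm\Delta\|\le\varepsilon_0$. By Chebyshev's inequality, the test that rejects when $W>(1+\sqrt{3/\alpha})\varepsilon_0^2$ has size at most $\alpha$, and it has power at least $1-\alpha$ when $\|\bm\Delta\|\ge C\varepsilon_0$.

Choose $\ell=\max\{1,\lfloor c'L\rfloor\}$ with a small constant $c'\le1/48$. Then $16\ell\le\lfloor n/2\rfloor$, and the factor $e^{C\ell}$ in Proposition \ref{prop:est} is at most a constant times $d^{1/4}$. Thus
\[
\varepsilon_0^2\le C\Bigl(\frac{M^2}{n^2L^2}+\frac1{n\sqrt d}+\frac{M^2}{n^2d^{1/4}}\Bigr).
\]
Since $d^{-1/4}\le CL^{-2}$, this proves \eqref{eq:up1}. The same argument with $B=0$ proves the claim in Example \ref{ex:mw}.

\medskip
\noindent\emph{Proof of \eqref{eq:up2}.} Let $\check\Delta=\frac12-\int|2\widehat G-1|\,d\widehat F$, where $\widehat F$ and $\widehat G$ are the empirical distribution functions of one trait. Since $|q|$ has total variation $2$,
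\[
|\check\Delta-\Delta|\le2\sup|\widehat G-G|+2\sup|\widehat F-F| .
\]
The inequality $P(\sup|\widehat F-F|\ge t)\le2e^{-2nt^2}$ of \citet{massart} therefore gives
\begin{equation}\label{eq:dkw}
P(|\check\Delta_s-\Delta_s|\ge t)\le4e^{-nt^2/8}.
\end{equation}
In particular $E\|\check{\bm\Delta}-\bm\Delta\|^2\le32/n$, and Markov's inequality yields $\varepsilon^*\le C/\sqrt n$. We may thus assume $L\ge L_0$ for a large constant $L_0$.

We test at several scales. Let $A,C,\ell_0,\vartheta$ be as in Proposition \ref{prop:det}. Fix an even integer $r$ with $\vartheta^r\le1/32$, and let $\beta=\min\{1/25,1/(8C)\}$. Let $J=\lceil2\log_2L\rceil$, and for $j=1,\ldots,J$ put
\[
n_j=\Bigl\lfloor\frac n{rj}\Bigr\rfloor,\qquad
\ell_j=\Bigl\lfloor\frac{\beta L}{rj}\Bigr\rfloor,\qquad
\eta_j=\frac{A_12^j}{\sqrt n\,L^{3/2}} .
\]
Then $n_j\ge25\ell_j$, and $\ell_j\ge\ell_0$ if $L_0$ is large. For a large absolute constant $A_1\ge8$,
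\[
An_j^{-1/2}\ell_j^{-3/2}\le4A\beta^{-3/2}(rj)^2\,n^{-1/2}L^{-3/2}\le\eta_j .
\]

For each $j$ and $s$, compute the statistic of Proposition \ref{prop:det} with parameter $\ell_j$ on $rj$ disjoint subsamples of size $n_j$. Let $V_{s,j}$ be the product of these $rj$ statistics. Then $|V_{s,j}|\le e^{L/8}$. Since $rj$ is even, $EV_{s,j}$ is always nonnegative. It is at most $32^{-j}\le8^{-j}/4$ if $\Delta_s=0$, and at least $1$ if $|\Delta_s|\ge\eta_j$.

Let $W_j=d^{-1}\sum_sV_{s,j}$, so that $\Var W_j\le e^{L/4}/d\le e^{2-3L/4}$. We reject $H_0$ if
\[
\max_s|\check\Delta_s|>\eta_J/2\qquad\text{or}\qquad W_j>8^{-j}/2\ \text{ for some }j\le J .
\]
Consider the event on which $|W_j-EW_j|<8^{-j}/4$ for all $j$ and $|\check\Delta_s-\Delta_s|<\eta_J/2$ for all $s$. The first condition fails with probability at most $16J\,64^Je^{2-3L/4}$, where $64^J\le64L^{12}$. For the second, note that $\eta_J\ge8\sqrt{L/n}$. If $L=n$, it cannot fail. Otherwise $L\ge\log(ed)$, and by \eqref{eq:dkw} it fails with probability at most $4de^{-2L}\le4e^{-L}$. For large $L_0$ the event thus has probability at least $1-\alpha$.

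On this event the test does not reject under $H_0$. Let $\pi_j$ be the proportion of traits with $|\Delta_s|\ge\eta_j$. Since $EW_j\ge\pi_j$, the test does reject on this event if $\pi_j\ge8^{-j}$ for some $j$, and also if $\pi_J>0$. If neither is the case, then
\[
\|\bm\Delta\|^2\le\eta_1^2+\sum_{j=1}^{J-1}8^{-j}\eta_{j+1}^2\le\frac{8A_1^2}{nL^3}.
\]
The test therefore has power at least $1-\alpha$ when $\|\bm\Delta\|\ge3A_1n^{-1/2}L^{-3/2}$. \qed

\subsection{Proof of Theorem \ref{thm:cube} and lower bound in Theorem \ref{thm:main}}\label{A:lower}

Let $R=\sqrt{L/n}\le1$. For later use we allow $k\ge2$ samples. The two-sample statements correspond to $k=2$.

\begin{lemma}\label{lem:mm}
Let $K\ge1$ and $0<w\le e^{-K^2-1}R$. For $|t|\le w$ and $i=1,\ldots,k$, let
\[
f_{i,t}=f_{i,0}\,(1+ta_i+t^2b_i)
\]
be probability densities, where the functions $a_i$ and $b_i$ satisfy $|a_i|\le K$ and $|b_i|\le K/R$. Let $P_t$ be the law of $k$ independent samples of size $n$ from these densities. If two distributions $\Pi_0$ and $\Pi_1$ on $[-w,w]$ have the same moments up to order $2kL$, then the total variation distance between $\int P_t\,d\Pi_0$ and $\int P_t\,d\Pi_1$ is at most $1/(10d^2)$.
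\end{lemma}

\begin{proof}
The density of $P_t$ is a polynomial $p_t=\sum_rt^rp^{[r]}$ in $t$ of degree at most $2kn$. If $L=n$, the two mixtures coincide. Otherwise $L\ge\log(ed)$. Both $a_i$ and $b_i$ have mean zero under $f_{i,0}$. For complex $t$ with $|t|=R$, this gives
\[
\int|1+ta_i+t^2b_i|^2f_{i,0}\le1+4K^2R^2 .
\]
By the Cauchy--Schwarz inequality, $\int|p_t|\le(1+4K^2R^2)^{kn/2}\le e^{2kK^2L}$. Cauchy's integral formula then gives $\int|p^{[r]}|\le R^{-r}e^{2kK^2L}$. The distance is thus at most
\[
e^{2kK^2L}\sum_{r>2kL}(w/R)^r\le e^{-2kL}\le(ed)^{-4}.\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:cube}.} Let $c_0\le1/8$ be a small absolute constant, and put
\[
\ell=2kL,\qquad w=c_0R,\qquad h=w/\ell,\qquad
\lambda=\max\bigl\{1,\tfrac12\min\{M,1/R\}\bigr\}.
\]
Then $\lambda\le M/2$ and $\lambda\le1/R\le\sqrt n$. Fix $\delta$ with
\begin{equation}\label{eq:range}
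|\delta|\le\frac{\lambda h^2}4=\frac{c_0^2\lambda}{16k^2nL}.
\end{equation}
For $k=2$ the right side is at least $c\rho$.

For $|t|\le w$, define a density on $[-1/2,1/2]$ by
\[
g_t(x)=1+4t\sgn(x)\,\mathbf 1\{|x|>1/4\}.
\]
On $[-1/4,1/4]$ we then have $2G_t(x)-1=2(x-t)$. Let $\psi(x)=x^2/2$ for $|x|\le w$, and $\psi(x)=w|x|-w^2/2$ otherwise. Fix a $C^2$ function $\chi$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Set
\[
\Phi_t(x)=(\lambda-1)\Bigl(\psi(x)-\frac{t^2}2\Bigr)\chi(x)-\frac\delta4\sin^2\Bigl(\frac{\pi x}{2h}\Bigr)\mathbf 1\{|x|\le w\},
\qquad f_t=g_t+\Phi_t'' .
\]
As $\ell$ is even, $\Phi_t$ has a Lipschitz derivative. It vanishes outside $(-1/4,1/4)$, so $f_t$ integrates to one. For $|x|<w$,
\[
f_t(x)=\lambda-\frac{\pi^2\delta}{8h^2}\cos\Bigl(\frac{\pi x}h\Bigr)\in\Bigl[\frac\lambda2,\frac{3\lambda}2\Bigr].
\]
For $|x|>w$ we have $|\Phi_t''|\le C\lambda w\le Cc_0\le1/2$. Therefore $f_t\ge1/2$ and
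\begin{equation}\label{eq:ratio}
\tfrac12g_t\le f_t\le\tfrac32\lambda\,g_t ,
\end{equation}
which implies the bounds that define $\mathcal P$.

We have $\int|2G_t-1|\,dG_t=1/2$, and two integrations by parts give $\int|x-t|\Phi_t''(x)\,dx=2\Phi_t(t)$. By \eqref{eq:delta},
\begin{equation}\label{eq:sin}
I(F_t,G_t)-\frac12=-4\Phi_t(t)=\delta\sin^2\Bigl(\frac{\pi t}{2h}\Bigr).
\end{equation}

Place the weight $2^{1-2\ell}\binom{2\ell}{\ell+j}$ at $t=jh$ for $|j|\le\ell$. Let $\Pi_0$ consist of the weights with even $j$, and $\Pi_1$ of those with odd $j$. Both are probability distributions. Their moments agree up to order $2\ell-1$, because a finite difference of order $2\ell$ annihilates polynomials of lower degree. By \eqref{eq:sin}, $\Delta=0$ on the support of $\Pi_0$ and $\Delta=\delta$ on the support of $\Pi_1$.

The coefficient of $t$ in $f_t$ and $g_t$ is bounded by $4$. The coefficient of $t^2$ in $f_t$ is $-(\lambda-1)\chi''/2$. Since $f_0\ge1/2$ and $\lambda\le1/R$, Lemma \ref{lem:mm} applies with an absolute constant $K$, once $c_0\le e^{-K^2-1}$.

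Carry out this construction independently for each trait, with $\delta=\delta_s$. We obtain a finite mixture of pairs in $\mathcal P$ with $\bm\Delta=\mathbf 0$ and a finite mixture of pairs in $\mathcal P$ with $\bm\Delta=\bm\delta$. The resulting laws of the data are at total variation distance at most $1/(10d)$. A test of size $a$ thus rejects with probability at most $a+1/(10d)$ under the second mixture, and hence under one of its members. \qed

\medskip
\noindent\emph{Lower bound in Theorem \ref{thm:main}.} Since $\alpha+1/10<1-\alpha$, Theorem \ref{thm:cube} gives $\varepsilon^*\ge c\rho$.

The other term follows from the usual random sign argument \citep{is}. Let every $G^{(s)}$ be uniform on $[-1/2,1/2]$, and on this interval let
\begin{equation}\label{eq:signs}
f^{(s)}(x)=1+\theta\zeta_s\sgn(1/4-|x|),
\end{equation}
with independent uniform signs $\zeta_s$. Then $\Delta_s=\theta\zeta_s/4$. Suppose that there are $n'$ observations from $\mathbf F$, and take $\theta=\frac12(n')^{-1/2}d^{-1/4}$. The likelihood ratio of the mixture with respect to $\mathbf F=\mathbf G$ has second moment
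\[
\Bigl(\frac{(1+\theta^2)^{n'}+(1-\theta^2)^{n'}}2\Bigr)^d\le\cosh(n'\theta^2)^d\le e^{1/32}.
\]
The total variation distance is thus at most $\frac12(e^{1/32}-1)^{1/2}<1/10$. With $n'=n$ we obtain $\varepsilon^*\ge n^{-1/2}d^{-1/4}/8$. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{A:multi}

\noindent\emph{Upper bounds.} Let $H_{-i}^{(s)}$ be the average of the $F_j^{(s)}$ with $j\ne i$. By \eqref{eq:delta}, the index is linear in its first argument, so
\[
I(H^{(s)},F_i^{(s)})-\frac12=\frac{k-1}k\Bigl(I(H_{-i}^{(s)},F_i^{(s)})-\frac12\Bigr).
\]
For each $r\le n$ and each trait $s$, choose a species $j\ne i$ uniformly and independently, and take trait $s$ of its $r$th individual. This produces a sample of size $n$ with independent traits and marginals $H_{-i}^{(s)}$. It is independent of sample $i$, and its marginal densities are at most $Mf_i^{(s)}$. Apply the tests of Appendix \ref{A:upper} with $\alpha/k$ in place of $\alpha$ for each $i$, and reject if one of them rejects. If the root mean square of all $kd$ deviations is at least $\varepsilon$, the same holds for the $d$ deviations of some species. The upper bounds now follow from \eqref{eq:up1} and \eqref{eq:up2}.

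\medskip
\noindent\emph{Reduction for the lower bounds.} Take $\mathbf F_1=\mathbf G$ and $\mathbf F_2=\cdots=\mathbf F_k=\mathbf F$. In each trait, the deviation of the first species is $\frac{k-1}k(I(F,G)-\frac12)$, and that of every other species is $\frac1k(I(G,F)-\frac12)$. If $F$ and $G$ have a common median $m$, then $I(F,G)+I(G,F)=1$ \citep{park}. Indeed,
\[
\int|2G-1|\,dF+\int|2F-1|\,dG=\frac12\int\sgn(x-m)\,d\bigl[(2F-1)(2G-1)\bigr]=1 .
\]
A two-sample null configuration with common medians therefore satisfies the multi-sample null hypothesis.

\medskip
\noindent\emph{Lower bound for finite $M$.} Use the construction of Appendix \ref{A:lower} with $\lambda=1$ and $\delta=h^2/4$. By \eqref{eq:ratio}, both density ratios are at most $2$. At every point $t=jh$ we have $F_t(t)-G_t(t)=\Phi_t'(t)=0$, so the medians coincide. Lemma \ref{lem:mm} and \eqref{eq:range} then give a lower bound of order $(nL)^{-1}$. The construction \eqref{eq:signs} with $n'=(k-1)n$ gives a lower bound of order $n^{-1/2}d^{-1/4}$.

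\medskip
\noindent\emph{Lower bound for $M=\infty$.} Number the cells $[j-1,j]$ by $j=1,\ldots,8$. Let $F$ spread mass $1/4$ uniformly over each odd cell. For $|t|\le1/8$, let $G_t$ spread the masses $\frac14+t,\frac14,\frac14-t,\frac14$ uniformly over the cells $2,4,6,8$. On the four odd cells, $2G_t-1$ equals $-1$, $2t-\frac12$, $2t$ and $\frac12$. By \eqref{eq:delta},
\[
I(F,G_t)-\tfrac12=\min\{t,0\}.
\]
For $t\ge0$, the two distributions have a common median in cell $4$.

We use the following lemma of \citet{jn}, as stated up to reflection in \citet[Section 6.2.3]{bcg}. For every integer $\ell\ge1$ and every $w>0$, with $\tau=w/(4\ell^2)$, there are distributions $\Pi_0$ on $[0,w]$ and $\Pi_1$ on $[0,w]\cup\{-\tau\}$ whose moments agree up to order $\ell$ and for which $\Pi_1(\{-\tau\})\ge1/2$.

Take $\ell=2kL$ and $w=e^{-17}R$. Then Lemma \ref{lem:mm} applies with $K=4$, and $\tau\asymp n^{-1/2}L^{-3/2}$. Draw $t$ independently for each trait. Under $\Pi_0$ the null hypothesis holds. Under $\Pi_1$, with probability at least $1/2$, at least half of the traits have $t=-\tau$. In that case the root mean square deviation is at least $\tau/\sqrt{8k}$. A test with size $\alpha$ and power $1-\alpha$ at this distance would satisfy $(1-\alpha)/2\le\alpha+1/10$, which is false for $\alpha<1/4$. Hence $\varepsilon_k^*(n,d,\infty)\ge\tau/\sqrt{8k}$.

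It remains to show that bounded slopes suffice. For small $\xi>0$, replace $F$ by $(1-\xi)F+\xi G_t$ and $G_t$ by $(1-\xi)G_t+\xi F$. Both densities are now positive and constant on each cell, common medians are preserved, and $\Delta$ changes by $O(\xi)$. For $t\ge0$, restore $\Delta=0$ by moving mass $O(\xi)$ of the first distribution between cells $1$ and $3$. This is possible because the averages of $|q|$ over these two cells differ by at least $1/2-O(\xi)$. It does not affect the median in cell $4$. As $\xi\to0$, all overlap indices and the rejection probability of any fixed test converge to their unperturbed values. The preceding contradiction therefore arises for every $\varepsilon<\tau/\sqrt{8k}$ in the union of the models with finite $M$. \qed

\end{document}
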